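# The risk of learning what a KV cache should keep

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of KV cache compression depends on what the compressor knows about future queries. Haverbeck et al. determined the two extremes. Without the query distribution, the minimax risk is that of random sampling. With it, the risk falls to a spectral tail. We characterize the case in between, where the compressor observes queries but is never told their distribution. If the cache is compressed once, after $n$ observed queries, the excess risk decays as $1/n$. If tokens must be evicted as they arrive, we show that the query-aware rate can still be reached, by a one-pass algorithm that retains a few queries alongside its tokens. However, no bounded-memory algorithm reaches it at polynomial speed. The excess risk is exponential in $-\sqrt{\log n}$, and we find the leading constant in this exponent. The obstruction is the softmax normalizer: past evictions distort the attention scores from which the cache must learn. With exact normalizers, the rate becomes $n^{-1/2}$ up to logarithms.

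## 1 Introduction

Long-context inference is limited by the size of the key–value (KV) cache. A standard remedy is to keep only a small weighted subset of tokens, but the right subset depends on queries that have not been asked yet. Haverbeck et al. [1] quantified this dependence. They associate a covariance operator with a context and a query distribution, and find two minimax rates for a budget of $K$ tokens. Suppose the operator has trace $T$, and its eigenvalues beyond the first $r\le K/3$ sum to $R$. A compressor that knows nothing about the queries pays $T/K$, the error of random sampling. A compressor that knows their distribution pays only $R/K$.

Deployed compressors are in neither position. They do not know the query distribution, but they see a new query at every step. The causal algorithm of [1] does not use this information. It takes a feature map as input, and its improvement over sampling depends on that map being well chosen. This leaves a basic question open: *How quickly can a cache learn from its own queries what it should keep?*

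We show that the answer depends sharply on when eviction happens. Let $n$ be the number of observed queries and $n_0=rK/T$. In the parameter ranges stated in Section 4, the minimax rates are as follows.

| Setting | Risk beyond $R/K$, in units of $T/K$ | Queries needed to beat sampling by a factor $A$ |
|---|---|---|
| Compress once | $n_0/n$ | $n_0A$ |
| Stream with exact normalizers | $\sqrt{n_0/n}$, up to logarithms | $n_0A^2$, up to logarithms |
| Stream | $\exp\bigl(-(1+o(1))\sqrt{2\ln(K/r)\ln(n/n_0)}\bigr)$ | $n_0A^{(1/2+o(1))\log_{K/r}A}$ |

The last row comes from a feedback loop. When the token that answers a query is evicted, softmax moves that query's attention to other tokens, which then look important. The cache cannot distinguish them from the tokens that are important, so it makes further wrong evictions. We show that this loop can always be damped, and determine how fast.

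Our contributions are the following. **(1)** We determine, up to universal constants, the minimax risk of compression from any number of calibration queries. **(2)** We give a one-pass algorithm that reaches the query-aware rate without the query distribution or a supplied feature map. Its stored queries count against its budget. **(3)** We prove a lower bound with the same leading exponent for arbitrary bounded-memory summaries. **(4)** We identify the normalizer as the cause of the slow rate.

## 2 Related work

Many practical methods score tokens with past queries [2,3], or fit a compressed cache to reference or sampled queries [4,5]. Our results give the best guarantees such information can support in the framework of [1]. Worst-case theory bounds coreset size and streaming space in terms of key and query norms [6,7,8]. It does not adapt to a query distribution, whereas our upper bounds allow arbitrarily sharp attention. Several works observe that a summary must preserve the normalizer to remain accurate for later queries or appended tokens [4,9,10]. We show that losing it also slows learning. The closest work is [1], whose response covariance and merge–reduce approach we adopt. Its causal guarantee needs a feature map and loses a logarithm in both risk and memory. Ours removes these losses, at the price of requiring $K$ to exceed $r$ by a polylogarithmic factor.

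Our tools have established origins. The rounding step is the sub-isotropic rounding of Bansal and Garg [11,12], also used in [1]. Query selection is a form of randomly pivoted Cholesky with rejection sampling [13,14], and operator bounds on its expected residual appear in [15]. The leave-one-out argument follows the analysis of ridge regression in [16]. The streaming lower bound uses pointer chasing [17], and the calibration lower bound adapts the lookup instance of [1].

## 3 Problem setup

### 3.1 Attention error and compressibility

Values have norm at most $1$, and $\kappa(q,k)=\exp(\langle q,k\rangle/\sqrt{d_k})$. For a probability measure $P=\sum_ip_i\delta_{(k_i,v_i)}$ on tokens and a query distribution $\nu$, set

$$
a_i(q)=\frac{\kappa(q,k_i)}{\sum_jp_j\kappa(q,k_j)},\qquad \operatorname{Att}(q\mid P)=\sum_ip_ia_i(q)v_i,
$$

$$
\mathcal E_{P,\nu}(\hat P)=\mathbb E_{q\sim\nu}\|\operatorname{Att}(q\mid P)-\operatorname{Att}(q\mid\hat P)\|^2 .
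$$

Following [1], define the response profiles in $\mathcal H=L_2(\nu;\mathbb R^{d_v+1})$ and their covariance by

$$
\Gamma_i(q)=\bigl(a_i(q)(v_i-\operatorname{Att}(q\mid P)),\ a_i(q)-1\bigr),\qquad \Sigma_{P,\nu}=\sum_ip_i\,\Gamma_i\otimes\Gamma_i .
$$

Write $\operatorname{tail}_r$ for the sum of all eigenvalues after the $r$ largest. For a stream, $P_t$ is the uniform measure on the first $t$ tokens, and $Z_t(q)=\sum_{i\le t}\kappa(q,k_i)$ is the *normalizer*.

**Definition 3.1 (Compressible instance).** A pair $(P,\nu)$ is $(r,R,T)$-compressible if $\operatorname{tr}\Sigma_{P,\nu}\le T$ and $\operatorname{tail}_r\Sigma_{P,\nu}\le R$. A stream is compressible under $\nu$ if every $(P_t,\nu)$ is.

In [1], attention is written with a Gaussian kernel and key norms are absorbed into $P$. The two conventions agree when keys have equal norms, as in all our hard instances. Our upper bounds use only that $\kappa>0$.

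### 3.2 Compressors that observe queries

**Definition 3.2 (Calibrated compressor).** A calibrated compressor receives $P$ and $m$ independent samples from $\nu$, and returns a measure with at most $K$ atoms. The atoms may be synthetic. We write $\mathfrak R^{\rm cal}_m$ for the minimax expected error over $(r,R,T)$-compressible pairs.

**Definition 3.3 (Streaming compressor).** Fix a stream of $n$ tokens, and let $L=\lceil\log_2n\rceil$. A streaming compressor knows $n,K,r,R,T$. At step $t$ it receives the $t$-th token and an independent query $q_t\sim\nu$. Between steps it keeps some of the tokens and queries it has received, and a bit string. At each time, the expected number of kept tokens and queries is at most $K$, and the expected length of the string is at most $KL^2$.

A test query is answered by an arbitrary function of that query and the state. We write $\mathfrak R^{\rm str}_n$ for the minimax mean squared error at time $n$ over $(r,R,T)$-compressible streams. We write $\mathfrak R^{\rm nor}_n$ for the same risk when the compressor may also evaluate $Z_p(q)$ for any $q$ and $p\le t$.

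**Notation.** All compressors may be randomized. The symbols $C,c,\lesssim,\asymp$ refer to universal constants. Throughout, $C\le T\le K$, $0<R\le T$ and $n_0=rK/T$. For streams we assume $d_v\le n$. In lower bounds, keys and queries have unrestricted norms, with $d_k,d_v\ge C\log K$ for calibration and $d_k\ge C\log n$ for streams.

## 4 Minimax rates with observed queries

All proofs are in Appendices A–D.

### 4.1 Calibration interpolates between the two known rates

**Theorem 4.1.** Let $K\ge16$. There is a calibrated compressor, using only original tokens, such that for all $P,\nu,m$ and all $1\le r\le K/16$,

$$
\mathbb E\,\mathcal E_{P,\nu}(\hat P)\lesssim\min\Bigl\{\frac{\operatorname{tr}\Sigma_{P,\nu}}K,\ \frac{\operatorname{tail}_r\Sigma_{P,\nu}}K+\frac r{m+1}\Bigr\}.
$$

**Theorem 4.2.** For $2\le r\le K/16$ and all $m\ge0$,

$$
\mathfrak R^{\rm cal}_m\asymp\frac RK+\min\Bigl\{\frac TK,\frac r{m+1}\Bigr\}.
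$$

The rates of [1] correspond to $m=0$ and $m\to\infty$. The bound has no dependence on context length, dimension or sharpness.

### 4.2 A streaming cache can learn the query-aware rate

**Theorem 4.3.** Let $K\ge CrL^5$ and $\alpha=cK/(rL^3)$. Algorithm 1 is a streaming compressor, and its weighted cache $\hat P_t$ satisfies, for every $t\le n$,

$$
\mathbb E\,\mathcal E_{P_t,\nu}(\hat P_t)\lesssim\frac RK+\frac TK\min\Bigl\{1,\ \alpha^2\exp\Bigl(-\sqrt{2\ln\alpha\,\ln_+\tfrac t{Ln_0}}\Bigr)\Bigr\}.
$$

Here $\ln_+=\max\{\ln,0\}$. Up to a constant, this guarantee is never worse than the sampling rate, and it reaches the query-aware rate once the second term falls below the first.

### 4.3 No streaming cache learns at polynomial speed

Our streaming lower bounds use the following assumption.

**Assumption 4.4.** $3L\le r\le K$, $R\ge1/n$, and $n\ge CL^8K\max\{r/T,T/r\}$.

**Theorem 4.5.** Suppose Assumption 4.4 holds, and let $\beta=CKL^5/r$. Then

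$$
\mathfrak R^{\rm str}_n\gtrsim\frac R{KL^7}+\frac TK\,\beta^{-3}\exp\Bigl(-\sqrt{2\ln\beta\,\ln\tfrac n{n_0}}\Bigr).
$$

The proof uses only that the state has entropy $O(KL^2)$. It therefore covers merged tokens, quantized caches and recurrent states of that size. It remains valid if $\nu$ is revealed exactly after an initial phase of $O(L^7(K+n_0))$ steps. The errors made during that phase are enough to sustain the slow rate.

**Corollary 4.6.** Let $n\to\infty$ with $r\ge3L$, $R=1/n$, $\ln\ln n=o(\ln(K/r))$ and $\ln(K/r)=o(\ln(n/n_0))$, where $K>r$ and $n>n_0$. Then

$$
\mathfrak R^{\rm str}_n=\frac TK\exp\Bigl(-(1+o(1))\sqrt{2\ln\tfrac Kr\,\ln\tfrac n{n_0}}\Bigr).
$$

### 4.4 The barrier is the normalizer

**Theorem 4.7.** Suppose Assumption 4.4 holds and $K\ge CrL^5$. Then

$$
\frac R{KL^7}+\frac1{L^4}\,\frac TK\sqrt{\frac{n_0}n}\ \lesssim\ \mathfrak R^{\rm nor}_n\ \lesssim\ \frac RK+\sqrt L\,\frac TK\sqrt{\frac{n_0}n}.
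$$

Normalizers depend only on the keys. Access to them nevertheless changes the rate from subpolynomial to polynomial.

## 5 A cache that retains queries

### 5.1 Delayed merge–reduce with probes

The algorithm halves dyadic blocks of tokens. Before halving a block, it watches incoming queries and retains those whose effect on the block is not yet represented. We call these *probes*. The halving then preserves the block's response to the probes.

Set $h=\lfloor cK/L\rfloor$, $d=h/L$ and $h_\ell=2^\ell h$. A node $u=(\ell,b)$, with $\ell,b\ge1$, has

$$
\text{block } I_u=((b-1)h_\ell,\,bh_\ell],\qquad \text{prefix length } p_u=h_\ell\max\{b,L\},\qquad \text{window } (p_u+h_\ell,\,p_u+2h_\ell].
$$

We use only nodes whose windows end by time $n$. Given a positive nonincreasing target $\varepsilon(\cdot)$, specified in Appendix C.4, put

$$
m_u=\min\{h_\ell,\lceil d/\varepsilon(p_u)\rceil\},\qquad \gamma_u=\frac{m_u2^\ell R}{p_ud}.
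$$

Let $\varphi_i(q)=\kappa(q,k_i)(v_i,1)$. From the current weights $w_i$, define

$$
Y_u(q)=\sum_{i\in I_u}w_i\kappa(q,k_i),\qquad \hat Z_u(q)=\sum_{i\le p_u}w_i\kappa(q,k_i),\qquad D_u^2=2Y_u^2+\gamma_u\hat Z_u^2 .
$$

For a coordinate $j\le d_v+1$, let $a_u(q,j)=(w_i\varphi_i(q)_j/D_u(q))_i$, indexed by the surviving tokens of $I_u$. Then $\sum_j\|a_u(q,j)\|^2\le1$. Empty blocks are skipped, and an empty cache outputs $0$.

> **Algorithm 1 (Probe and halve).** Each token enters with weight $1$. For each node $u$:
>
> 1. When its window opens, set $U_u=\{0\}$.
> 2. For each of the first $m_u$ queries $q$ in the window, retain at most one pair $(q,j)$, choosing $j$ with probability $\operatorname{dist}(a_u(q,j),U_u)^2$. If a pair is retained, add $a_u(q,j)$ to the subspace $U_u$.
> 3. When the window ends, apply Lemma A.2 to $x=(\frac12,\dots,\frac12)$ and $U_u$, obtaining $X$. Round each $2X_i$ independently and without bias to an adjacent multiple of $1/n$. Call the result $1+y_i$.
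> 4. Replace $w_i$ by $(1+y_i)w_i$, evict the tokens of weight zero, and discard the probes of $u$.

When exact normalizers are available, we replace $\hat Z_u$ by $Z_{p_u}$ and take $m_u=h_\ell$.

### 5.2 Why the feedback loop contracts

Queries whose normalizers are underestimated waste part of the probe budget. The probes still control the error in every direction of $\mathcal H$. Outside the spectral tail, only $r+1$ directions matter at any given time. Old errors are therefore multiplied by about $r/K$ when they re-enter. For every $s\le t$, Lemma C.2 bounds the risk at time $t$ by a constant times

$$
\frac RK+\frac TK\sqrt{\frac{Ln_0}t}+\frac st\,\frac TK+\frac{rL^3}K\,\varepsilon(s).
$$

Gaining the $j$-th factor of $\alpha$ requires $t/s\approx\alpha^j$. Gaining $j$ such factors thus takes time about $n_0\alpha^{j^2/2}$. The hard instance of Appendix D forces the same schedule on every algorithm.

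## 6 Conclusion

Observed queries suffice to attain the query-aware rate. Their value depends on whether the compressor can still compute the true attention weights, and the three settings give three different laws.

The results have limits. The streaming algorithm needs the class parameters and a polylogarithmic gap between $r$ and $K$, and it meets its budget in expectation. Tokens are fixed in advance, so we do not model how compression changes later generation. The lower bounds are worst-case constructions with sharp attention. Whether trained models exhibit the same feedback is an empirical question that we have not tested.

## A Tools

We repeatedly use the identity $\operatorname{tail}_r(\sum_iz_i\otimes z_i)=\min_{\dim U\le r}\sum_i\operatorname{dist}(z_i,U)^2$. We write $\Pi_U$ for the orthogonal projection onto $U$.

### A.1 Uncentered responses

Let $\psi_i(q)=a_i(q)(v_i,1)$, $\bar\psi=\sum_ip_i\psi_i$ and $S=\sum_ip_i\psi_i\otimes\psi_i$.

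**Lemma A.1.**

(i) $\operatorname{tr}\Sigma\le4\operatorname{tr}S$ and $\operatorname{tail}_r\Sigma\le4\operatorname{tail}_rS$.

(ii) $\sum_ip_i\|\psi_i-\bar\psi\|^2\le4\operatorname{tr}\Sigma$, $\operatorname{tr}S\le4\operatorname{tr}\Sigma+2$, and $\operatorname{tail}_{r+1}S\le4\operatorname{tail}_r\Sigma$.

(iii) If the weights $p_i$ are replaced by any $\hat p_i\ge0$, the squared attention error at $q$ is at most $16\min\{1,\|\sum_i(\hat p_i-p_i)\psi_i(q)\|^2\}$.

*Proof.* Put $o=\operatorname{Att}(q\mid P)$. The map $(z,\zeta)\mapsto(z-\zeta o,\zeta)$ sends $\psi_i(q)-\bar\psi(q)$ to $\Gamma_i(q)$. It and its inverse have norm at most $2$. Centering decreases $S$ by the rank-one operator $\bar\psi\otimes\bar\psi$, whose trace is at most $2$. This proves (i) and (ii).

For (iii), which is the transfer argument of [1], let $(z,\zeta)=\sum_i(\hat p_i-p_i)\psi_i(q)$. If $\|(z,\zeta)\|\le1/2$, the error $(z-\zeta o)/(1+\zeta)$ has norm at most $4\|(z,\zeta)\|$. Otherwise use that the error has norm at most $2$. ∎

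### A.2 Constrained rounding

We include a short proof of the form of sub-isotropic rounding [11,12] that we need.

**Lemma A.2.** Let $x\in[0,1]^N$, and let $U\subseteq\mathbb R^N$ be a subspace. There is a random $X\in[0,1]^N$ with $\mathbb EX=x$, $X-x\perp U$, at most $2\dim U$ fractional coordinates, and $\operatorname{Cov}X\preceq2\operatorname{diag}(x_i(1-x_i))$.

*Proof.* Suppose the set $F$ of fractional coordinates has $|F|>2\dim U$. The space $W=\mathbb R^F\cap U^\perp$ has dimension greater than $|F|/2$. For $Y\succ0$ on $\mathbb R^F$, the matrix $(\operatorname{diag}Y)^{-1/2}Y(\operatorname{diag}Y)^{-1/2}$ has trace $|F|$, so fewer than $|F|/2$ of its eigenvalues exceed $2$. Hence some unit $z\in W$ has $z^\top(Y-2\operatorname{diag}Y)z\le0$. By compactness this also holds for $Y\succeq0$. The minimax theorem now gives $M\succeq0$ of trace $1$, with range in $W$ and $M\preceq2\operatorname{diag}M$.

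Write $M=\sum_jz_jz_j^\top$ with nonzero $z_j\in W$. The point $x+\theta z_j$ lies in the cube exactly for $\theta\in[-\theta_j^-,\theta_j^+]$, where $\theta_j^\pm>0$. Choose $j$ with probability proportional to $1/(\theta_j^-\theta_j^+)$, and move to one of the two endpoints with mean displacement zero. This step has covariance proportional to $M$ and makes another coordinate integral.

Repeat until $|F|\le2\dim U$. The increments are martingale differences, so $\operatorname{Cov}X\preceq2\operatorname{diag}\operatorname{Cov}X$. Finally, $\operatorname{Var}X_i\le x_i(1-x_i)$. ∎

### A.3 Learning a subspace from queries

**Lemma A.3.** Let $a_1,\dots,a_{m+1}$ be i.i.d. vectors in a Euclidean space, with second-moment operator $G$. Let $U$ be spanned by at least $2r-1$ leading eigenvectors of $\sum_{j\le m}a_j\otimes a_j$. For every $\theta>0$,

$$
\mathbb E\min\{1,\theta\operatorname{dist}(a_{m+1},U)^2\}\le\frac{2r}{m+1}+4\theta\operatorname{tail}_rG .
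$$

*Proof.* Let $H=\sum_{j\le m+1}a_j\otimes a_j$, and let $H'$ omit the last term. Put $\mu=\eta+\operatorname{tail}_r(H)/r$ with $\eta>0$. The $2r$-th eigenvalue of $H'$ is at most $\mu$, so $I-\Pi_U\preceq2\mu(H'+\mu)^{-1}$.

Let $\xi_j=\langle a_j,(H+\mu)^{-1}a_j\rangle<1$ and $\xi=\xi_{m+1}$. By the Sherman–Morrison formula, $\operatorname{dist}(a_{m+1},U)^2\le2\mu\xi/(1-\xi)$. Since $\min\{1,z\}\le\xi+(1-\xi)z$, the quantity inside the expectation is at most $(1+2\theta\mu)\xi$.

Now $\sum_j\xi_j\le r+\operatorname{tail}_r(H)/\mu\le2r$, and $\mu$ is symmetric in the samples. Exchangeability bounds the expectation by $2r(1+2\theta\,\mathbb E\mu)/(m+1)$. By concavity, $\mathbb E\operatorname{tail}_rH\le(m+1)\operatorname{tail}_rG$. Let $\eta\to0$. ∎

**Lemma A.4.** Let $a(q,j)\in\mathbb R^N$ satisfy $\sum_j\|a(q,j)\|^2\le1$, and define $A:\mathbb R^N\to\mathcal H$ by $(Ay)(q)_j=\langle a(q,j),y\rangle$. Run step 2 of Algorithm 1 on $m$ independent queries, obtaining $U$. Then

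$$
\mathbb E\,A(I-\Pi_U)A^*\preceq\frac1mI,\qquad \mathbb E\dim U\le r(1+\ln m)+m\operatorname{tail}_r(AA^*).
$$

*Proof.* Let $\Pi_s$ be the projection after $s$ queries, and $H_s=A(I-\Pi_s)A^*$. A row with residual $z=(I-\Pi_s)a(q,j)$ is accepted with probability $\|z\|^2$, and then adds $zz^\top/\|z\|^2$ to $\Pi_s$. So the conditional acceptance probability is $\operatorname{tr}H_s$, and the conditional mean of $H_{s+1}$ is $H_s-H_s^2$.

Put $\bar H_s=\mathbb EH_s$. Since $\mathbb EH_s^2\succeq\bar H_s^2$,

$$
\bar H_{s+1}\preceq\bar H_s-\bar H_s^2\preceq I-(I+\bar H_s)^{-1}.
$$

The last expression is operator monotone in $\bar H_s$. Induction gives $\bar H_s\preceq H_0(I+sH_0)^{-1}$, which proves the first claim.

The eigenvalues $\lambda_i$ of $H_0$ are at most $1$, and $\mathbb E\dim U\le\sum_i\sum_{s<m}\lambda_i/(1+s\lambda_i)$. Bound the summand by $1/(1+s)$ for $i\le r$, and by $\lambda_i$ for $i>r$. ∎

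### A.4 Subcube tokens

Our hard instances use queries $q=\sqrt{d_k}\,(z,1,0)$ with $z\in\{0,1\}^{d_k-2}$. For a subcube $\mathcal C$ and a *strength* $g>0$, the function

$$
\ln g-\Lambda\cdot\#\{\text{constraints of }\mathcal C\text{ violated by }z\}
$$

is affine in $z$, so it is the logit of some key. The last key coordinate lets us give any finite family of such keys the same norm.

As $\Lambda\to\infty$, the kernel tends to $g\mathbf 1[z\in\mathcal C]$. If every query in the support of $\nu$ lies in some token's cube, then attention outputs and the spectra of $S$ and $\Sigma$ converge. We compute in this limit. Our families of instances are finite and all required inequalities hold with slack, so they also hold for a finite $\Lambda$.

## B Calibrated compression

**Proof of Theorem 4.1.** Split atoms so that every $p_i\le2/K$. Attach to each query $q$ an independent uniform sign vector $g\in\{\pm1\}^{d_v+1}$, and form the row $a=(\langle g,\psi_i(q)\rangle)_i$. In $L_2(p)$, its second-moment operator has the same nonzero eigenvalues as $S$. Let $U$ be the leading eigenspace of the $m$ observed rows in $L_2(p)$, of dimension $\lfloor K/4\rfloor-1$.

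Apply Lemma A.2 to $x=Kp/2$ and $U+\operatorname{span}\{\mathbf 1\}$, and set $\hat p=2X/K$. This is a probability vector. At most $K/2$ coordinates of $X$ equal $1$, and at most $K/2$ are fractional. For every fixed row $a$, expectation over the rounding gives

$$
\mathbb E\Bigl(\sum_i(\hat p_i-p_i)a_i\Bigr)^2\le\frac4K\operatorname{dist}_{L_2(p)}(a,U)^2 .
$$

The Paley–Zygmund inequality gives $\mathbb P(\langle g,z\rangle^2\ge\|z\|^2/2)\ge1/12$. Hence $\min\{1,\|z\|^2\}\le24\,\mathbb E_g\min\{1,\langle g,z\rangle^2\}$. By Lemma A.1(iii) and Jensen's inequality, the risk is at most a constant times

$$
\mathbb E\min\{1,\tfrac4K\operatorname{dist}_{L_2(p)}(a,U)^2\},
$$

where $a$ is a fresh row. Since $\dim U\ge2(r+1)-1$, Lemma A.3 at rank $r+1$ and Lemma A.1(ii) give the tail bound.

For the trace bound, mass preservation lets us replace $\psi_i$ by $\psi_i-\bar\psi$. Then $\mathbb E\|\sum_i(\hat p_i-p_i)\psi_i\|^2\le\frac4K\sum_ip_i\|\psi_i-\bar\psi\|^2\le16\operatorname{tr}\Sigma/K$. ∎

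**Proof of Theorem 4.2.** The upper bound follows from Theorem 4.1. For the lower bound, put $\rho=r-1$, $b=\lceil4K/\rho\rceil$ and $N=\rho b\in[4K,5K]$. Take distinct binary queries $z_0,\dots,z_N$, and a token of strength $1$ with cube $\{z_i\}$ for each. Token $0$ has value $0$ and mass $1/2$. The others have mass $1/(2N)$ and unit values with pairwise inner products at most $1/2$. Such values exist when $d_v\ge C\log K$.

The eigenvalues of $S$ are $2\nu(z_0)$ and $4N\nu(z_i)$ for $i\ge1$. With $p=1-\nu(z_0)$, we have $\operatorname{tr}S\le2+20Kp$.

Say that $i\ge1$ is *served* if $\langle\operatorname{Att}(z_i\mid\hat P),v_i\rangle\ge0.9$. Then some value $\hat v$ of $\hat P$ has $\langle\hat v,v_i\rangle\ge0.9$. No value does this for two indices, since $\|v_i+v_j\|\le\sqrt3<1.8$. So at most $K$ indices are served, and each other index has squared error at least a constant.

First spread mass $p=cR/K$ uniformly over $z_1,\dots,z_N$. This instance is compressible by Lemma A.1(i), and every summary has error $\gtrsim R/K$.

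Next split the indices into $\rho$ groups of size $b$. Choose one index uniformly in each group and give it mass $p/\rho$, where $p=\min\{cT/K,\rho/(4(m+1))\}$. Now $S$ has rank at most $r$, so the instance is compressible. In expectation, at most $mp\le\rho/4$ groups occur in the sample. In every other group, the chosen index is uniform given the output. Thus at most $K/b\le\rho/4$ of those indices are served in expectation. The risk is $\gtrsim p$. ∎

## C Streaming upper bounds

For $P_t$ we have $\psi_i=t\varphi_i/Z_t$. By Lemma A.1(ii), there are a function space $\mathcal W_t$ of dimension at most $r+1$ and functions $\varphi_i^t\in\mathcal W_t$ such that

$$
\sum_{i\le t}\Bigl\|\frac{\varphi_i}{Z_t}\Bigr\|_{\mathcal H}^2\le\frac{6T}t,\qquad \sum_{i\le t}\Bigl\|\frac{\varphi_i-\varphi_i^t}{Z_t}\Bigr\|_{\mathcal H}^2\le\frac{4R}t. \tag{1}
$$

### C.1 The schedule

**Lemma C.1.** Let $u$ be a node.

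(i) The weights of tokens $1,\dots,p_u$ are constant during its window, until the roundings at the end. All strict descendants of $u$ are rounded before the window opens.

(ii) Every node $u'$ that is rounded before the window opens and meets $[1,p_u]$ lies inside $[1,p_u]$ and has $p_{u'}\le p_u$.

(iii) At any time, $O(L)$ windows are open. The tokens seen form $O(L)$ blocks, each a maximal rounded node or a run of at most $h$ untouched tokens.

*Proof.* Let $u$ have level $\ell$. A node $u'$ of level $\ell'<\ell$ that meets $[1,p_u]$ lies inside it. It has $p_{u'}\le p_u$ and is rounded by time $p_u+2h_{\ell'}\le p_u+h_\ell$. Nodes of level at least $\ell$ are rounded only at multiples of $h_\ell$, and those rounded by time $p_u+h_\ell$ have $p_{u'}<p_u$. This proves (i) and (ii).

At time $t$, let $\ell^*$ be the largest level with $t\ge(L+2)h_{\ell^*}$, or $0$ if there is none. At most $2L+4$ blocks of that level have begun. At each level $1\le\ell\le\ell^*$, rounded blocks cover all but fewer than $3h_\ell$ tokens. So each level below $\ell^*$ contributes at most six blocks.

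Each level has at most one open window, unless $(L+1)h_\ell<t\le(L+2)h_\ell$. That happens for at most one level, which then has $L$ open windows. ∎

### C.2 Error propagation

Let $e_u=\sum_{i\in I_u}y_iw_i\varphi_i$, where $w_i$ are the weights just before $u$ is rounded. In order of rounding, the $e_u$ are martingale differences. By Lemma A.2, the conditional covariance of $y$ is at most $2(I-\Pi_{U_u})+n^{-2}I$.

Also $\mathbb Ew_i=1$ and $w_i\le2^\ell$, so $\mathbb Ew_i^2\le2^\ell$. For deterministic $z_i\in\mathcal H$, it follows that

$$
\mathbb E\Bigl\|\sum_{i\in I_u}y_iw_iz_i\Bigr\|^2\le3\cdot2^\ell\sum_{i\in I_u}\|z_i\|^2. \tag{2}
$$

Condition on the history when the window of $u$ opens. By Lemma C.1(i), the rows $a_u$ are then fixed, and the queries in the window are fresh. We have $e_u=D_u\cdot Ay$ and $AA^*\preceq I$. For deterministic $g$ with $D_ug\in\mathcal H$, Lemma A.4 gives

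$$
\mathbb E\langle g,e_u\rangle^2\le\frac3{m_u}\mathbb E\|D_ug\|^2 . \tag{3}
$$

The right side involves second moments of estimated normalizers, which can be large on poorly served queries. We absorb them by measuring the error relative to its own variance. Define the deterministic quantities

$$
F_t(q)=\sum_{u:\,p_u\le t}\mathbb E\|e_u(q)\|^2,\qquad W_t^2=Z_t^2+F_t,\qquad \delta_t=\int\frac{F_t}{W_t^2}\,d\nu\le1 .
$$

Every node rounded by time $t$ has $p_u\le t$. Lemma A.1(iii) and Jensen's inequality therefore give

$$
\mathbb E\,\mathcal E_{P_t,\nu}(\hat P_t)\le16\int\min\{1,F_t/Z_t^2\}\,d\nu\le32\,\delta_t. \tag{4}
$$

By Lemma C.1, the deviations of $Y_u$ and $\hat Z_u$ from their means are sums of last coordinates of errors $e_{u'}$ with $p_{u'}\le p_u$. For the variables $Y_u$ at one level, these sums involve disjoint sets of nodes. Hence, pointwise in $q$ and over nodes with $p_u\le t$,

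$$
\mathbb E(\hat Z_u-Z_{p_u})^2\le F_{p_u},\qquad \mathbb E\hat Z_u^2\le W_t^2,\qquad \sum_{u\text{ at level }\ell}\mathbb EY_u^2\le W_t^2. \tag{5}
$$

**Lemma C.2.** Let $K\ge CrL^5$. There is a universal $C_1$ such that, for every positive nonincreasing $\varepsilon$ and all $0<s\le t\le n$, we have $\delta_t\le C_1T/K$ and

$$
\delta_t\le C_1\Bigl[\frac RK+\frac st\,\frac TK+\frac TK\sqrt{\frac{Ln_0}t}+\frac{rL^3}K\varepsilon(s)\Bigr].
$$

With exact normalizers, the last term is absent.

*Proof.* We have $\delta_t=\sum_{p_u\le t}\mathbb E\|e_u/W_t\|^2$ and $W_t\ge Z_t$. By (1) and (2), level $\ell$ contributes at most $18\cdot2^\ell T/t$. A node with $p_u\le s$ has $2^\ell\le s/(hL)\lesssim s/K$. So these nodes contribute $O(sT/(tK))$ in total. Taking $s=t$ proves the first claim.

For any $h^*>0$, the levels with $h_\ell\le h^*$ similarly contribute $O(h^*T/(ht))$.

Let $\mathcal U$ be the set of remaining nodes, those with $s<p_u\le t$ and $h_\ell>h^*$. Let $\Pi$ project onto $\{f/W_t:f\in\mathcal W_t\}$. Apply (2) with $z_i=(I-\Pi)(\varphi_i/W_t)$, and then (1). This gives

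$$
\sum_{u\in\mathcal U}\mathbb E\|(I-\Pi)(e_u/W_t)\|^2\lesssim\frac tK\cdot\frac Rt=\frac RK .
$$

For $u\in\mathcal U$ we have $1/m_u\le1/h_\ell+\varepsilon(s)/d$. Fix a unit vector $g\in\mathcal H$, apply (3) to $g/W_t$, and use (5):

$$
\begin{aligned}
\sum_{u\in\mathcal U}\mathbb E\langle g,e_u/W_t\rangle^2
&\le\sum_{u\in\mathcal U}\frac3{m_u}\int\|g(q)\|^2\,\frac{2\mathbb EY_u^2+\gamma_u\mathbb E\hat Z_u^2}{W_t^2}\,d\nu\\
&\lesssim\frac1{h^*}+\frac{L\varepsilon(s)}d+\frac Rd\sum_u\frac{2^\ell}{p_u}.
\end{aligned}
$$

The last sum equals $h^{-1}\sum_{\ell,b}1/\max\{b,L\}\lesssim L^2/h$. Summing over an orthonormal basis of the range of $\Pi$ multiplies this bound by at most $r+1$. Altogether,

$$
\delta_t\lesssim\frac{sT}{tK}+\frac{h^*T}{ht}+\frac RK+\frac r{h^*}+\frac{rL\varepsilon(s)}d+\frac{rL^2R}{hd}.
$$

Choose $h^*=\sqrt{rht/T}$, and substitute $h\asymp K/L$, $d\asymp K/L^2$ and $K\ge rL^5$. With exact normalizers, $m_u=h_\ell$, so no term in $\varepsilon$ arises. ∎

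### C.3 Memory

**Lemma C.3.** Let $K\ge CrL^5$. If $\delta_t\le\varepsilon(t)$ for all $t\le n$, or if exact normalizers are used, Algorithm 1 meets the budget of Definition 3.3.

*Proof.* Fix $u$, write $p=p_u$, and let $\mathcal D=\{q:\hat Z_u(q)<Z_p(q)/2\}$. Chebyshev's inequality and (5) give

$$
\mathbb E\,\nu(\mathcal D)\le\int\min\{1,4F_p/Z_p^2\}\,d\nu\le5\delta_p .
$$

The columns of $A$ are $w_i\varphi_i/D_u$. Approximate them by $\mathbf 1_{\mathcal D^c}w_i\varphi_i^p/D_u$, which lie in a space of dimension at most $r+1$. On $\mathcal D$, use $\sum_j\|a_u(q,j)\|^2\le1$. Off $\mathcal D$, use $D_u^2\ge\gamma_uZ_p^2/4$. By (1),

$$
\mathbb E\operatorname{tail}_{r+1}(AA^*)\le5\delta_p+\frac{16\cdot2^\ell R}{\gamma_up}=5\delta_p+\frac{16d}{m_u}.
$$

The hypothesis gives $m_u\delta_p\le d+1$. With exact normalizers, $\mathcal D$ is empty and the term $5\delta_p$ is absent. In both cases, Lemma A.4 and $d\ge rL$ show that $u$ retains $O(d)$ probes in expectation.

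At a rounding, each $X_i$ equals $1$ with probability at most $1/2$, and at most $2\dim U_u$ coordinates are fractional. By induction, a rounded block at level $\ell$ holds $h+O(\ell d)=O(h)$ tokens in expectation.

By Lemma C.1(iii), the expected number of stored tokens and probes is $O(hL)$. Each weight is a product of at most $L$ multiples of $1/n$ in $[0,2]$, so each stored item needs $O(L^2)$ auxiliary bits. These constants do not depend on the constant $c$ in $h$. Choosing $c$ small enough meets both budgets. ∎

### C.4 Proofs of the upper bounds

**Proof of Theorem 4.3.** Put $\alpha=K/(2C_1rL^3)\ge2$ and $t_j=Ln_0\alpha^{1+j(j+1)/2}$. Let $j(t)$ be the largest $j\ge1$ with $t\ge t_j$, or $0$ if there is none. Run the algorithm with

$$
\varepsilon(t)=4C_1\Bigl(\frac RK+\frac TK\alpha^{-j(t)}\Bigr).
$$

We claim that $\delta_t\le\varepsilon(t)$. If $j(t)=0$, this is the first bound of Lemma C.2. Otherwise put $j=j(t)$ and $s=t\alpha^{-j}$. Then $j(s)\ge j-1$, so $\varepsilon(s)\le\alpha\varepsilon(t)$. Also $\sqrt{Ln_0/t}\le\alpha^{-j}$, because $1+j(j+1)/2\ge2j$. Lemma C.2 gives

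$$
\delta_t\le C_1\Bigl(\frac RK+\frac{2T}K\alpha^{-j}\Bigr)+\frac{\varepsilon(s)}{2\alpha}\le\varepsilon(t).
$$

Lemma C.3 now gives the memory bound, and (4) bounds the risk by $32\varepsilon(t)$. Finally, $t<t_{j(t)+1}$ implies $\log_\alpha(t/(Ln_0))<(j(t)+2)^2/2$, which gives the stated form. ∎

For the upper bound in Theorem 4.7, use the exact-normalizer cases of Lemmas C.2 and C.3, let $s\to0$, and apply (4). ∎

## D Streaming lower bounds

### D.1 Hard instance construction

Put $\rho=\lfloor r/(3L)\rfloor$. Let $b=2^\lambda$ be the least power of two above $CKL^4/\rho$. Set $Q=4\rho bL^3\asymp KL^7$ and $G=4^{L+1}\ge4n^2$. Under Assumption 4.4, $b\le n$, so $\lambda\le L$.

The construction has a depth $J\ge0$ with $J+1\le L$ and $\lambda J\le L$, a probability $p$, and positive integers $n_1,\dots,n_{J+1}$ with $n_{j+1}\ge2n_j$. Put $s_0=0$ and $s_j=6Qn_j$ for $1\le j\le J+1$. We require $s_{J+1}\le n$ and set $s_{J+2}=n$. *Phase* $j$ is the interval $(s_{j-1},s_j]$.

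**Hidden data.** Identify $[b]$ with $\{0,1\}^\lambda$. For each *chain* $c\in[\rho]$, draw independently and uniformly a start $\sigma_0^c\in[b]$, tables $f_1^c,\dots,f_J^c:[b]\to[b]$, and a last table $f_{J+1}^c:[b]\to\{\pm1\}$. Put $\sigma_j^c=f_j^c(\sigma_{j-1}^c)$.

**Queries.** With probability $1-p$, the query is a fixed null string, marked by a flag bit. Otherwise it is $(c,x_0,\dots,x_J)$, where $c,x_1,\dots,x_J$ are independent and uniform, and $x_0=\sigma_0^c$. This takes $O(L)$ bits.

A non-null query has *class* $j\le J$ if $j$ is the first index with $x_j\ne\sigma_j^c$. It has class $J+1$ if there is no such index. Class $j$ has mass at most $pb^{1-j}$, with equality for $j=J+1$.

**Token types.** Values are scalars. There are three kinds of type.

- The background type has the whole cube, strength $1$ and value $0$.
- For $j\le J$, table $j$ has a type for each $(c,y,i)\in[\rho]\times[b]\times[\lambda]$. Its value is $0$. Its cube consists of the non-null queries of chain $c$ with $x_{j-1}=y$ for which $x_j$ differs from $f_j^c(y)$ in bit $i$.
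- Table $J+1$ has a type for each $(c,y)$. Its value is $f_{J+1}^c(y)$. Its cube consists of the non-null queries of chain $c$ with $x_J=y$.

A type of table $j$ is *active* if $y=\sigma_{j-1}^c$.

**The stream.** Positions are assigned by their residue modulo $3$.

- Residue $1$ carries background tokens.
- Residue $2$ in $(s_j/2,s_j]$ carries table $j$. For each strength $1,2,4,\dots,G^{J+2-j}$ in increasing order, emit $n_j$ copies of every type in a fixed order. There are at most $\rho bL$ types and $4L^2$ strengths, so the $Qn_j$ positions suffice.
- Residue $0$ cycles through the active types of tables $1,\dots,J$. A type of table $j$ is emitted at its top strength, but only at times after $s_{j+1}$. We call these tokens *repeats*.

All unused positions carry background tokens.

### D.2 Every prefix is compressible

Let $S_t$ be the operator $S$ of the prefix $P_t$.

**Lemma D.1.** For all $t\le n$,

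$$
\operatorname{tail}_rS_t\le\frac1{8n^2},\qquad \operatorname{tr}S_t\lesssim1+p\sum_{j=1}^{J+1}b^{1-j}\frac{s_{j+1}}{n_j}.
$$

*Proof.* Let $\pi_i(q)=\kappa(q,k_i)/Z_t(q)$. Token $i$ contributes at most $2t\,\mathbb E_q\pi_i(q)^2$ to the trace.

A class-$j$ query lies in no cube of an earlier table. It lies in an active cube of table $j$, and in no inactive one. Table $j$ is complete before later tables begin, so each token of a later table receives weight at most $1/G$ from this query.

In particular, every inactive token has weight at most $1/G$ on the support of $\nu$. Tokens of one type have proportional features. There are at most $\rho\lambda J+\rho+1\le r$ active and background types. Thus $\operatorname{tail}_rS_t\le2t^2/G^2\le1/(8n^2)$.

For the trace, use $\operatorname{tr}S_t\le2t\,\mathbb E_q\max_i\pi_i(q)$. Background tokens have weight at most $3/t$, and $1/G\le1/t$. It remains to bound the weight that a class-$j$ query gives to a token of table $j$.

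Such a token is preceded by $n_j$ copies of its type at half its strength. If its strength is $1$, it is instead preceded by $n_j$ background tokens. Its weight is therefore at most $2/n_j$, and $t\pi_i\le4s_{j+1}/n_j$ for $t\le2s_{j+1}$.

If $t>2s_{j+1}$, each active type of table $j$ has been repeated at least $\lfloor t/(6Q)\rfloor\ge t/(12Q)$ times at top strength. Then $t\pi_i\le12Q\le2s_{j+1}/n_j$. Summing over classes proves the claim. ∎

### D.3 No bounded state can follow the chains

Each token and query of the construction has an $O(L)$-bit description. So whenever all its instances are compressible, the state of a streaming compressor has entropy at most $B=O(KL^2)$ at each time. We fix the constant in $b$ so that $L\sqrt{(B/\rho+L)/b}\le1/8$.

**Lemma D.2.** If $ps_1\le\rho/8$, every algorithm whose state has entropy at most $B$ at each time has average risk $\gtrsim pb^{-J}$ at time $n$.

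*Proof.* Let $M_j$ be the state at the end of phase $j$, and let $M_0$ be the list of all queries in phase 1. Write $\boldsymbol\sigma$ for all pointers of all chains.

Fix a chain $c$, drop its superscript, and let $\boldsymbol\sigma^{-c}$ be all pointers of the other chains. Define

$$
V_j=(\boldsymbol\sigma^{-c},\ \sigma_0,\dots,\sigma_{j-1},\ M_0,\dots,M_j).
$$

Let $\tau_j$ be the expected total variation distance between the law of $\sigma_j$ given $V_j$ and the uniform law. Unless chain $c$ is queried in phase 1, $\sigma_0$ is uniform given $V_0$. Hence $\tau_0\le ps_1/\rho\le1/8$.

*One phase.* Let $1\le j\le J+1$. We claim that, given $V_{j-1}$, the pair $(f_j,M_j)$ is independent of $\sigma_{j-1}$. The table $f_j$ is fresh, and the other chains' $j$-th tables can be sampled from $\boldsymbol\sigma^{-c}$. Repeats in phase $j$ come from tables up to $j-2$, so $V_{j-1}$ determines them. The queries of phase $j$ are given by $M_0$ if $j=1$, and can be sampled from the starts in $V_{j-1}$ if $j\ge2$. This proves the claim.

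Let $\Delta(y)\in[0,1]$ be the distance from uniform of the law of $f_j(y)$ given $(V_{j-1},M_j)$. Let $\iota_c=I(f_j;V_{j-1},M_j)$. By the claim,

$$
\tau_j=\mathbb E\Delta(\sigma_{j-1})\le\tau_{j-1}+\frac1b\sum_y\mathbb E\Delta(y)\le\tau_{j-1}+\sqrt{\iota_c/b}.
$$

The last step uses Pinsker's inequality, Jensen's inequality and the independence of the entries of $f_j$.

*Averaging over chains.* Given $\boldsymbol\sigma$, the tables $f_j^1,\dots,f_j^\rho$ are independent of each other and of $M_{<j}$. Each is uniform apart from one fixed entry. Therefore

$$
\sum_c\iota_c\le\sum_c\bigl[I(f_j^c;\boldsymbol\sigma,M_{<j})+I(f_j^c;M_j\mid\boldsymbol\sigma,M_{<j})\bigr]\le\rho\lambda+B .
$$

So the average of $\tau_{J+1}$ over chains is at most $1/8+(J+1)\sqrt{(B/\rho+\lambda)/b}\le1/4$.

*The final answer.* After time $s_{J+1}$, the input depends only on pointers up to index $J$ and on fresh randomness. The answer to the class-$(J+1)$ query of chain $c$ is thus a randomized function of $V_{J+1}$. Averaged over chains, its sign fails to match $\sigma_{J+1}$ with probability at least $1/4$.

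This query sees only the background and the active type of the last table, whose total strength is at least $G\ge4n$. The true output therefore has sign $\sigma_{J+1}$ and magnitude greater than $1/2$. These queries have total mass $pb^{-J}$. ∎

The distribution $\nu$ is determined by the starts, which belong to $V_1$. Revealing $\nu$ after phase 1 therefore does not affect the proof.

### D.4 Proofs of the lower bounds

**Proof of Theorem 4.5.** Choose

$$
n_1=\lceil\rho/T\rceil,\qquad n_{j+1}=2b^{j-1}n_j,\qquad p=\frac{c\min\{T,\rho\}}{QL}.
$$

Assumption 4.4 gives $s_1\le n$. Let $J$ be maximal with $6Qn_{J+1}\le n$. Then $n\ge s_12^Jb^{J(J-1)/2}$, and $s_1\ge\max\{2b,n_0\}$. It follows that $J+1\le L$, $\lambda J\le L$, and

$$
J\le1+\sqrt{2\log_b(n/n_0)}.
$$

For every $j\le J+1$ we have $s_{j+1}/n_j\le12Qb^{j-1}$. By Lemma D.1, $\operatorname{tr}S_t\lesssim1+pQL\le1+cT$. Since $T\ge C$ and $R\ge1/n$, Lemma A.1(i) shows that every instance is $(r,R,T)$-compressible. Also $ps_1\le12c\rho\le\rho/8$, so Lemma D.2 applies.

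Now $\min\{T,\rho\}\ge T\rho/K$ and $b\ge L^4$, so $p\gtrsim T/(Kb^2)$. The risk is therefore at least a constant times

$$
pb^{-J}\gtrsim\frac TK\,b^{-3}\exp\Bigl(-\sqrt{2\ln b\,\ln(n/n_0)}\Bigr).
$$

This decreases in $b$, and $b\le\beta$, which gives the second term of the theorem.

For the first term, take $J=0$, $n_1=\lfloor n/(6Q)\rfloor$ and $p=cR/Q$, and make $x_0$ uniform in non-null queries. As in Lemma D.1, each table token has weight at most $2/n_1$. Together they contribute $O(pn/n_1)=O(cR)$ to the trace. The background has rank one, so the instance is compressible.

The observed queries are now independent of the starts. Use $\sigma_0^c$ as the uniform coordinate $x_0$ of the test query. The proof of Lemma D.2 then applies with $\tau_0=0$, and gives risk $\gtrsim p\asymp R/(KL^7)$. ∎

**Proof of the lower bound in Theorem 4.7.** When $J=0$, the keys do not depend on the hidden data, so normalizers reveal nothing. In particular, the bound $R/(KL^7)$ still holds.

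For the other term, use the original query distribution with $J=0$ and

$$
n_1=\Bigl\lceil\sqrt{n\rho/(QT)}\Bigr\rceil,\qquad p=\frac{c\rho}{Qn_1}.
$$

Assumption 4.4 gives $s_1\le n$. We have $ps_1=6c\rho$ and $pn/n_1\le cT$, so Lemmas D.1 and D.2 apply. Since $\rho/Q\asymp r/(KL^8)$ and $n\ge L^8KT/r$, the risk is at least a constant times

$$
p\gtrsim\min\Bigl\{\frac\rho Q,\sqrt{\frac{\rho T}{Qn}}\Bigr\}\gtrsim\frac1{L^4}\sqrt{\frac{rT}{Kn}}=\frac1{L^4}\,\frac TK\sqrt{\frac{n_0}n}.
$$

∎

**Proof of Corollary 4.6.** We have $K\max\{r/T,T/r\}\le n_0(K/r)^2$, so the hypotheses of Theorems 4.3 and 4.5 hold for large $n$. Both $\ln\alpha$ and $\ln\beta$ equal $(1+o(1))\ln(K/r)$, and $\ln(n/(Ln_0))=(1+o(1))\ln(n/n_0)$. The factors $\alpha^2$ and $\beta^{-3}$ are absorbed in the $o(1)$ of the exponent, and the term $R/K=1/(nK)$ is negligible. ∎
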